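# How many factors can be counted in a large-dimensional generalised factor model?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the noise spectrum of a factor model has several bulks, one factor can create a spike in every gap, so the number of factors is not the number of spikes. This paper finds the largest number of factors that an estimator can report without overestimating, as $N$ and $T$ grow proportionally. For serially independent Gaussian data and arbitrary loadings, it is the largest number of sample outliers in a single gap, and a spacing estimator attains it. We also find the larger count that becomes possible when the noise eigenvalues are known exactly. For random loadings we then obtain the sharp threshold for eigenvalue-based estimators under general cross-sectional and serial dependence, provided the noise has a regular spectrum and a white Gaussian component. The impossibility results follow from a comparison theorem for singular values that needs no likelihood formula.

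## 1 Introduction

A factor model summarises $N$ series observed over $T$ periods by a few common components, and the first step in using one is to decide how many there are. In applications the errors are heteroskedastic and correlated, and some factors are not much stronger than the noise.

Many estimators are available. Bai and Ng (2002) use information criteria, Onatski (2010) uses differences of eigenvalues, and Ahn and Horenstein (2013) use their ratios. Passemier et al. (2017), Ke et al. (2023) and Ding et al. (2026) calibrate the cut-off by random matrix theory. All of them count eigenvalues at the top of the spectrum.

Wang and Jiang (2022) consider a generalised factor model in which the noise spectrum has several bulks and the errors may depend on each other over time. They aim to avoid overestimation, and they identify the number of factors with the number of population spikes. This is natural when the loadings are eigenvectors of the noise covariance. For other loadings, a single factor can put a spike in every gap. We therefore ask: *what is the largest number of factors that can be reported by an estimator which does not overestimate?* This is a one-sided question in the sense of Donoho (1988).

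Earlier work describes the outliers but does not answer this question. Bai and Yao (2012), Ding (2017) and Jiang and Bai (2021) study spikes between bulks. Nadakuditi (2013) shows that a middle gap can reveal a signal which the top of the spectrum misses, and Belinschi et al. (2017) show that one spike can generate several outliers. The impossibility results of Onatski et al. (2013, 2014) and El Alaoui and Jordan (2018) rely on the likelihood ratio under white noise. For a general noise spectrum, Dobriban (2017) optimises over linear spectral statistics and leaves open whether their power stays below one for subcritical spikes.

This paper makes three contributions. First, for serially independent data and arbitrary loadings, we determine the largest attainable count and give estimators that attain it. Outliers in the same gap are evidence of different factors, whereas outliers in different gaps are not. Second, for random loadings we find the sharp threshold without a parametric or separable model for the dependence of the noise. Third, we prove the principle behind both results. A perturbation of bounded trace norm that moves no singular value into or across a gap cannot be detected consistently from the singular values, once any fixed amount of white Gaussian noise is present.

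Section 2 presents the model and the comparison theorem. Section 3 gives the estimators and proves their optimality. Section 4 contains examples and Section 5 concludes. Two lemmas are proved in the Appendix.

## 2 The spectrum of a generalised factor model

### 2.1 Factors, spikes and outliers

Throughout, $N/T\to c\in(0,\infty)$, $n=\min(N,T)$, and "w.h.p." means with probability tending to one. For a vector $\mathbf x$, let $n_{\mathbf x}(a)$ be the number of its entries exceeding $a$. We consider

$$X_t=\Lambda F_t+e_t,\qquad \Sigma=\operatorname{Cov}(X_t)=\Lambda\Lambda'+\sigma^2V,\qquad M=\operatorname{rank}\Lambda .$$

Put $X=(X_1,\dots,X_T)$. Let $\boldsymbol\alpha$ and $\mathbf r$ be the eigenvalues of $\Sigma$ and $\sigma^2V$, and let $\mathbf l$ be the $n$ largest eigenvalues of $XX'/T$, all in decreasing order. For a distribution $H$, define

$$\phi(w)=w+c\int\frac{rw}{w-r}\,dH(r),\qquad \psi(w)=c\int\frac{r^2}{|w-r|^2}\,dH(r).$$

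**Assumption 1.** $M$ is bounded. The $r_j$ lie in $\operatorname{supp}H$ and their empirical distribution converges to $H$. This support is a finite union of compact intervals or points in $(0,\infty)$, and $\psi>1$ on it.

The last condition always holds for the finitely supported $H$ of Wang and Jiang, since $\psi=\infty$ at an atom. The loadings are unrestricted, so strong factors are allowed.

**Assumption 2.** $X=\Sigma^{1/2}\xi$, where the entries of $\xi$ are i.i.d. from a fixed real distribution with mean zero, variance one and finite fourth moment.

A *gap* of $H$ is a component of $(\min\operatorname{supp}H,\infty)\setminus\operatorname{supp}H$, and a *spike* is an $\alpha_j$ in a gap. Since $\psi$ is strictly convex on each gap, the part of a gap where $\psi<1$ is an open interval. We call the non-empty ones *windows* and denote them by $W_i=(a_i,b_i)$. The top window has $b_i=\infty$. The next assumption excludes critical cases.

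**Assumption 3.** Every point of a gap with $\psi=1$ is an endpoint of a window, and the $\alpha_j$ stay bounded away from these points.

The relation between factors and spikes is classical; see Thompson (1976).

**Lemma 1.** *There is a positive semidefinite $B$ of rank at most $K$ such that $\operatorname{diag}(\mathbf r)+B$ has spectrum $\boldsymbol\alpha$ if and only if $0\le n_{\boldsymbol\alpha}-n_{\mathbf r}\le K$ everywhere.*

*Proof.* The condition says that $r_j\le\alpha_j\le r_{j-K}$, where $r_j=\infty$ for $j\le0$. Necessity is Weyl's inequality. Conversely, the vectors $(\min(\alpha_j,r_{j-k}))_j$, $k=0,\dots,K$, interlace successively. Each step is realised by a positive perturbation of rank at most one (Horn and Johnson, 2013, Section 4.3). ∎

Thus each gap can hold up to $M$ spikes. We use the following results of Silverstein and Choi (1995) and Bai and Silverstein (1998, 1999).

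**Proposition 1.** *Let Assumptions 1 and 2 hold.*

*(a) The empirical distribution of $\mathbf l$ converges to a law $F$. A point $x>0$ is outside $\operatorname{supp}F$ exactly when $x=\phi(a)$ for a real $a$ with $\psi(a)<1$. The function $\phi$ increases on each window, and the gaps of $F$ above $\min\operatorname{supp}F$ are the intervals $\phi(W_i)$.*

*(b) We have $l_n\to\min\operatorname{supp}F$ in probability. If $a\in W_i$ stays bounded away from the $\alpha_j$, then $n_{\mathbf l}(\phi(a))=n_{\boldsymbol\alpha}(a)$ w.h.p.*

The cited results assume bounded $\Sigma$, but (b) extends by monotonicity of $\xi'\Sigma\xi$ in $\Sigma$. Truncating the $\alpha_j$ at a large constant gives the lower bounds. Lowering the $k$ truncated values to $\min\operatorname{supp}H$ is a change of rank $k$ that reduces $n_{\boldsymbol\alpha}(a)$ by $k$, and this gives the upper bound on the count.

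Hence the spikes in $W_i$ correspond to the sample outliers in $\phi(W_i)$.

### 2.2 A comparison theorem for singular values

Let $s(A)$ be the $n$ singular values of an $N\times T$ matrix $A$, in decreasing order. Let $D(\mathbf a)$ be the $N\times T$ matrix with diagonal $\mathbf a$ and zeros elsewhere. The letter $Z$ denotes an $N\times T$ standard Gaussian matrix, independent of everything else.

We call a sequence of random matrices $A$ *regular* if the following hold.

- The empirical distribution of $s(A)$ converges in probability to a non-random, compactly supported law $\mu$.
- $\max_j\operatorname{dist}(s_j(A),\operatorname{supp}\mu)\to0$ in probability.
- $\int(x-y)^{-2}d\mu(y)=\infty$ for all $x\in\operatorname{supp}\mu$, and also for $x=0$ if $c=1$.

The last condition allows square-root edges and cusps. Nothing is assumed about the dependence between entries.

**Lemma 2.** *(a) Under Assumptions 1 and 2, $X/\sqrt T$ is regular if no $\alpha_j$ lies in a window. (b) If $A$ is regular, so is $A+\sqrt{\epsilon/T}\,Z$ for every $\epsilon>0$.*

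The next lemma says that Gaussian noise leaves every singular value with many close neighbours.

**Lemma 3.** *Fix $\gamma,\epsilon>0$. Let $\gamma T\le N\le T$, $p=T-N$ and $\mathbf a\in[0,1/\gamma]^N$. Suppose that*

$$\frac{\epsilon}{T}\sum_{j=1}^N\frac1{(x-a_j)^2+\gamma^2}\ge12\tag{1}$$

*for every entry $x$ of $\mathbf a$, and also for $x=0$ if $p<\gamma T$. For $\tau\in[\epsilon/3,\epsilon]$, let $s=s(D(\mathbf a)+\sqrt{\tau/T}Z)$. There are $b,\eta_0,N_0>0$, depending only on $\gamma$ and $\epsilon$, such that for $N\ge N_0$, with probability at least $1-N^{-3}$,*

$$\kappa(x,\eta):=\frac1T\left\{\sum_{j=1}^N\frac1{(x-s_j)^2+\eta^2}+\frac p{x^2+\eta^2}\right\}\ge b\,\eta^{-1/6}\tag{2}$$

*for all $x\in\{0,s_1,\dots,s_N\}$ and all $\eta\in[N^{-1/20},\eta_0]$.*

**Theorem 1.** *Let $A$ be regular with limit $\mu$, and let $\tilde A$ be another random $N\times T$ matrix on the same probability space. Suppose that*

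*(i) $\|s(A)-s(\tilde A)\|_1\le L$ w.h.p., for a constant $L>0$;*

*(ii) $n_{s(A)}(x)=n_{s(\tilde A)}(x)$ w.h.p., for each $x>0$ outside $\operatorname{supp}\mu$.*

*For $\epsilon>0$, let $P$ and $\tilde P$ be the laws of $s(A+\sqrt{\epsilon/T}Z)$ and $s(\tilde A+\sqrt{\epsilon/T}Z)$. There is a constant $C=C(\mu,c,\epsilon)$ such that, uniformly over tests $0\le\varphi\le1$,*

$$\tilde P\varphi\le\Phi\{\Phi^{-1}(P\varphi)+CL\}+o(1),$$

*where $\Phi$ is the standard normal distribution function. The same holds with $P$ and $\tilde P$ exchanged. In particular, they are mutually contiguous.*

The idea is to let the noise spread the difference between the two spectra over all coordinates, until its Euclidean length is $O(T^{-1/2})$. Coupling eigenvalue diffusions through common Brownian motions is due to Bourgade et al. (2016), and Che and Lopatto (2019) apply it to singular values. Nash-type decay estimates for such equations appear in Erdős and Yau (2015).

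*Proof.* **Step 1: reduction.** We may assume $N\le T$. Otherwise we transpose and use only the part $\epsilon/N$ of the noise variance $\epsilon/T$. Adding the rest acts on both laws by the same Markov kernel.

We first show that $\|s(A)-s(\tilde A)\|_\infty\to0$ in probability. By (i), $s(\tilde A)$ is bounded w.h.p. and also has limit law $\mu$. Fix an interval $I$, and suppose that $s_j(A)$ and $s_j(\tilde A)$ lie on opposite sides of it for some $j$. If the interior of $I$ has positive $\mu$-mass, this is excluded w.h.p. by weak convergence. Otherwise it is excluded by (ii) at the midpoint. A finite partition into short intervals proves the claim.

Put $\mathbf a^k=s(A)+(k/N)\{s(\tilde A)-s(A)\}$ for $0\le k\le N$, and $h=L/N$. By monotone convergence and compactness, for small $\gamma$,

$$\epsilon c\int\frac{d\mu(y)}{(x-y)^2+\gamma^2}\ge13$$

on $\operatorname{supp}\mu$, and at $x=0$ if $c=1$. So w.h.p. all $\mathbf a^k$ satisfy the hypotheses of Lemma 3, and consecutive ones are within $h$ in $\ell^1$. We condition on such $A$ and $\tilde A$.

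**Step 2: coupling.** Using one matrix $Z$ for all $k$, set $s^k(\epsilon/3)=s(D(\mathbf a^k)+\sqrt{\epsilon/(3T)}Z)$. Mirsky's inequality bounds the $\ell^1$ distance between singular values by the trace norm of the difference. Hence consecutive vectors are still within $h$.

For $\tau\in[\epsilon/3,2\epsilon/3]$, let every $s^k$ solve

$$ds_i=\frac{d\beta_i}{\sqrt T}+\frac1{2T}\left\{\sum_{j\ne i}\Big(\frac1{s_i-s_j}+\frac1{s_i+s_j}\Big)+\frac p{s_i}\right\}d\tau$$

with the same independent Brownian motions $\beta_i$. This is the equation for the singular values of a Brownian matrix. They never collide, and they do not vanish if $p\ge1$ (Bru, 1989). If $p=0$, we let $s_N$ change sign together with the determinant, so that $s_{N-1}>|s_N|$. The drift is smooth along the paths, so there is a unique strong solution. Up to this sign, $s^k(\tau)$ has the law of $s(D(\mathbf a^k)+\sqrt{\tau/T}Z)$.

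Call $\tau$ good for $k$ if (2) holds for $s^k(\tau)$. By Lemma 3, Fubini's theorem and Markov's inequality, with probability $1-O(N^{-2})$ the good times have measure at least $\epsilon/6$ for every $k$. We work on this event.

**Step 3: decay.** Write $s=s^k$, $\tilde s=s^{k+1}$ and $u=s-\tilde s$. The Brownian terms cancel, leaving

$$\dot u_i=-\frac1{2T}\left\{\sum_{j\ne i}\big[K^-_{ij}(u_i-u_j)+K^+_{ij}(u_i+u_j)\big]+\frac{p\,u_i}{s_i\tilde s_i}\right\},\qquad K^\pm_{ij}=\frac1{(s_i\pm s_j)(\tilde s_i\pm\tilde s_j)}>0 .$$

Multiplying by $\operatorname{sgn}u_i$ and pairing $(i,j)$ with $(j,i)$ shows that $\|u\|_1$ does not increase. Thus $\|u\|_1\le h$ throughout. Multiplying by $2u_i$ gives

$$-\frac d{d\tau}\|u\|_2^2=\frac1T\left\{\sum_{i<j}\big[K^-_{ij}(u_i-u_j)^2+K^+_{ij}(u_i+u_j)^2\big]+\sum_i\frac{p\,u_i^2}{s_i\tilde s_i}\right\}.$$

The right side is unchanged if $s_N$ and $\tilde s_N$ both change sign, so we may take $s_N\ge0$ when bounding it. For $\eta\ge h$ we have $1/K^-_{ij}\le2\{(s_i-s_j)^2+\eta^2\}$ and $s_i\tilde s_i\le2(s_i^2+\eta^2)$. Dropping the $K^+$ terms and expanding the squares yields

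$$-\frac d{d\tau}\|u\|_2^2\ge\frac12\left\{\sum_i\kappa(s_i,\eta)u_i^2-\frac{\|u\|_1^2}{T\eta^2}\right\}.\tag{3}$$

Let $y=T\|u\|_2^2/h^2$. It is non-increasing and at most $T$. At a good time with $y\ge y_0$, take $\eta=\max(N^{-1/20},y^{-1/2})$, so that $\eta^{-2}\le y$. For $y_0$ and $N$ large, (2) and (3) give $-\dot y/y\ge(b/4)\eta^{-1/6}$. The measure of such times is therefore at most

$$\frac4b\int_{y_0}^T\big(N^{-1/120}+y^{-1/12}\big)\frac{dy}y\le\frac4b\big(N^{-1/120}\log T+12y_0^{-1/12}\big).$$

This is below $\epsilon/6$ for a suitable constant $y_0$ and all large $N$. Hence $y(2\epsilon/3)\le y_0$. Summing over $k$ gives

$$\|s^0(2\epsilon/3)-s^N(2\epsilon/3)\|_2\le L\sqrt{y_0/T}.$$

**Step 4: the remaining noise.** Add $\sqrt{\epsilon/(3T)}Z$, with a fresh $Z$, to $D(s^0(2\epsilon/3))$ and to $D(s^N(2\epsilon/3))$. By orthogonal invariance of $Z$, the resulting singular values have unconditional laws $P$ and $\tilde P$.

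Conditionally on the coupling, the two matrices differ by a Gaussian shift of standardised length at most $CL$, where $C=\sqrt{3y_0/\epsilon}$. The Neyman–Pearson lemma gives the asserted inequality conditionally. The function $q\mapsto\Phi\{\Phi^{-1}(q)+CL\}$ is concave, so Jensen's inequality removes the conditioning. The excluded events contribute $o(1)$. ∎

## 3 Estimation of the number of factors

We call an estimator $\tilde m$ *conservative* for a class of model sequences if $\Pr(\tilde m>M)\to0$ along every sequence in the class.

### 3.1 Arbitrary loadings

Define

$$M^*=\max_i\#\{j:\alpha_j\in W_i\},\qquad M^\dagger=\max_i\{n_{\boldsymbol\alpha}(a_i)-n_{\mathbf r}(a_i)\}.$$

Lemma 1 gives $M^*\le M^\dagger\le M$. For $\delta>0$, let

$$\mathcal J(\delta)=\{0\}\cup\{1\le j<n:l_j-l_{j+1}>\delta\}$$

be the positions of the large spacings. With $m_0=\lfloor\sqrt N\rfloor$, we propose

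$$\hat m(\delta)=\max\{k-j:\ j,k\in\mathcal J(\delta),\ 0\le k-j\le m_0\}.$$

This uses no knowledge of the noise. Restricting it to $j=0$ gives the estimator of Onatski (2010). When $H$ and $\mathbf r$ are known, and $\delta$ is smaller than the length of every window, we also use

$$\hat m^\dagger(\delta)=\max_i\{n_{\mathbf l}(\phi(a_i+\delta))-n_{\mathbf r}(a_i)\}.$$

**Theorem 2.** *Under Assumptions 1 and 2, $\hat m(\delta)\le M^*$ and $\hat m^\dagger(\delta)\le M^\dagger$ w.h.p. for each fixed $\delta$. Both estimators are therefore conservative. If Assumption 3 also holds, there is $\delta_0>0$ such that both inequalities are equalities w.h.p. for each $\delta<\delta_0$.*

*Proof.* Passing to a subsequence, we may suppose that the spikes converge in $(0,\infty]$. Choose $a_i<a_i^\circ<b_i^\circ<b_i$ different from their limits, with $\phi$-images within $\delta/4$ of the ends of $\phi(W_i)$. For the top window take $b_i^\circ=\infty$.

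W.h.p. every point of $\operatorname{supp}F$ is within $\delta/4$ of a sample eigenvalue. So the midpoint of a spacing longer than $\delta$ is at least $\delta/4$ from $\operatorname{supp}F$. By Proposition 1 it lies in some $\phi((a_i^\circ,b_i^\circ))$, and the position $j$ of the spacing satisfies

$$n_{\boldsymbol\alpha}(b_i^\circ)\le j\le n_{\boldsymbol\alpha}(a_i^\circ).$$

Each such range has length at most $M^*$, and the top one contains $0$. Different ranges are separated by a positive multiple of $N$. Hence $\hat m(\delta)\le M^*$. Applying Proposition 1(b) at a point of $(a_i,a_i+\delta)$ that is not a limit of spikes gives $\hat m^\dagger(\delta)\le M^\dagger$.

Under Assumption 3, each finite end of each window has an adjacent subinterval of fixed length free of spikes. Proposition 1(b) then gives a spacing of fixed length at the positions $n_{\boldsymbol\alpha}(a_i)$ and $n_{\boldsymbol\alpha}(b_i)$, unless the position is $0$. For small $\delta$ both positions belong to $\mathcal J(\delta)$, and $n_{\mathbf l}(\phi(a_i+\delta))=n_{\boldsymbol\alpha}(a_i)$. This proves the equalities. ∎

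We now show that these counts cannot be improved, even by estimators that use eigenvectors. Let $dO$ be Haar measure on the orthogonal group of order $N$.

**Theorem 3.** *Let $\mathcal C$ be the class of Gaussian model sequences satisfying Assumptions 1–3 with given $c$ and $H$, and let $X$ follow a sequence in $\mathcal C$.*

*(a) If $\tilde m$ is conservative for $\mathcal C$, then $\int\Pr\{\tilde m(OX)>M^*\}\,dO\to0$.*

*(b) If $\tilde m$ is conservative for the sequences in $\mathcal C$ with the same noise eigenvalues $\mathbf r$ as $X$, then $\int\Pr\{\tilde m(OX)>M^\dagger\}\,dO\to0$.*

*If $\tilde m$ depends only on the sample eigenvalues, the averages over $O$ can be omitted.*

*Proof.* Put $r_-=\min\operatorname{supp}H$. By Assumption 3, for small $d>0$ the compact set

$$\mathcal K=\{a\ge r_-:\operatorname{dist}(a,\textstyle\bigcup_iW_i)\ge d\}$$

contains $\operatorname{supp}H$ and every $\alpha_j$ outside the windows. By lower semicontinuity, $\min_{\mathcal K}\psi>1$. A segment with endpoints in $\mathcal K$ that meets no window lies in $\mathcal K$.

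**Step 1: a model with fewer factors.** For (a), let $K=M^*$. Move each spike outside the windows to an end of its gap, without crossing a window, and call the result $\tilde{\boldsymbol\alpha}$. Obtain $\tilde{\mathbf r}$ from $\tilde{\boldsymbol\alpha}$ by lowering each remaining spike to the lower end of its gap. Spikes in different gaps affect the counting function on disjoint sets, so

$$0\le n_{\tilde{\boldsymbol\alpha}}-n_{\tilde{\mathbf r}}\le K.\tag{4}$$

Only boundedly many entries have moved, so $\|\boldsymbol\alpha-\tilde{\boldsymbol\alpha}\|_1=O(1)$.

For (b), let $K=M^\dagger$, $\tilde{\mathbf r}=\mathbf r$ and $\tilde\alpha_j=\min(\alpha_j,r_{j-K})$. Again (4) holds. If $\tilde\alpha_j\le a<\alpha_j$, then $n_{\boldsymbol\alpha}(a)-n_{\mathbf r}(a)\ge K+1$, so $a$ is in no window. Since windows are open, neither is $\alpha_j$. Thus each entry that moves does so within $\mathcal K$, and

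$$\|\boldsymbol\alpha-\tilde{\boldsymbol\alpha}\|_1=\int(n_{\boldsymbol\alpha}-n_{\tilde{\boldsymbol\alpha}})\,da\le M\max\mathcal K.$$

In both cases, Lemma 1 provides a model in the relevant class with spectrum $\tilde{\boldsymbol\alpha}$ and at most $K$ factors.

**Step 2: contiguity.** The matrix $X'X$ has the law of $\sum_j\alpha_jz_jz_j'$, where the $z_j$ are independent standard Gaussian vectors in $\mathbb R^T$. The terms with $\alpha_j$ in a window are common to both models. They are orthogonally invariant, so adding them acts on the spectrum of the remaining sum by a common Markov kernel. It suffices to prove contiguity after deleting them.

Choose $\epsilon\in(0,r_-)$ with $(1-\epsilon/r_-)^2\min_{\mathcal K}\psi>1$, and put

$$A=\operatorname{diag}(\alpha_j-\epsilon)^{1/2}\xi/\sqrt T,\qquad\tilde A=\operatorname{diag}(\tilde\alpha_j-\epsilon)^{1/2}\xi/\sqrt T .$$

Adding $\sqrt{\epsilon/T}Z$ reproduces the two models. The function $\psi_\epsilon$ belonging to the shifted limit law satisfies $\psi_\epsilon(a-\epsilon)\ge(1-\epsilon/r_-)^2\psi(a)$. Its windows therefore miss $\mathcal K-\epsilon$, which contains every segment between $\alpha_j-\epsilon$ and $\tilde\alpha_j-\epsilon$.

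Lemma 2(a) shows that $A$ is regular, and Proposition 1 gives condition (ii) of Theorem 1. Condition (i) follows from

$$\|s(A)-s(\tilde A)\|_1\le\|\xi/\sqrt T\|\sum_j\big|\sqrt{\alpha_j-\epsilon}-\sqrt{\tilde\alpha_j-\epsilon}\big| .$$

Hence the sample eigenvalues of the two models have mutually contiguous laws.

**Step 3: conclusion.** For Haar distributed $O$, the law of $OX$ is invariant under rotations on both sides. Its conditional law given $\mathbf l$ does not depend on $\Sigma$. So $\int\Pr\{\tilde m(OX)>K\}\,dO=\mathbb E\varphi(\mathbf l)$, with the same test $\varphi$ in both models.

Every sequence of rotations of the smaller model stays in the class. Its probability of $\tilde m>K$ therefore tends to zero uniformly in $O$, so $\mathbb E\varphi(\mathbf l)\to0$ in that model. Contiguity transfers this to the original one. ∎

The difference between (a) and (b) is only whether the number of noise eigenvalues in each bulk is known exactly. Part (a) applies even when $H$ is known.

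### 3.2 Noise with cross-sectional and serial dependence

We now drop Assumptions 1–3 and take random loadings and factors:

$$X=\sum_{k=1}^M\sqrt{\theta_k}\,\lambda_kf_k'+E_\sigma,\qquad E_\sigma=E_0+\sigma Z.\tag{5}$$

Here $\lambda_k\sim\mathcal N(0,I_N/N)$, $f_k\sim\mathcal N(0,I_T)$, the strengths $\theta_k>0$ are fixed, and all random terms are independent. We assume only that $E_0/\sqrt T$ is regular. Its entries may be non-Gaussian and dependent across both units and time.

By Lemma 2(b), $E_\sigma/\sqrt T$ is regular, with a limit $\mu_\sigma$. For $x>0$ outside $\operatorname{supp}\mu_\sigma$, define the limits in probability

$$h_1(x)=\lim\frac xN\operatorname{tr}\Big(x^2-\frac{E_\sigma E_\sigma'}T\Big)^{-1},\qquad h_2(x)=\lim\frac xT\operatorname{tr}\Big(x^2-\frac{E_\sigma'E_\sigma}T\Big)^{-1}.$$

Let $\theta_c(\sigma)=1/\sup_xh_1(x)h_2(x)$, the supremum being over all such $x$. The product $h_1h_2$ is the $D$-transform of Benaych-Georges and Nadakuditi (2012), which Nadakuditi (2013) used for detection by spectral gaps. The new assertion below is (a).

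**Theorem 4.** *Consider (5) with no $\theta_k$ equal to $\theta_c(\sigma)$, and put $M^\circ=\#\{k:\theta_k>\theta_c(\sigma)\}$.*

*(a) Let $\sigma>0$ lie outside a countable set that depends only on $c$ and the limit law of $E_0/\sqrt T$. Let $\tilde m$ be a function of the sample eigenvalues that is conservative for the models (5) with this noise law. Then $\Pr(\tilde m>M^\circ)\to0$.*

*(b) Suppose that for each $x>0$ outside $\operatorname{supp}\mu_\sigma$, the count $n_{s(E_\sigma/\sqrt T)}(x)$ equals a non-random integer $\nu_N(x)$ w.h.p. Then $|n_{\mathbf l}(x^2)-\nu_N(x)|$ is conservative. It equals $M^\circ$ w.h.p. when $h_1(x)h_2(x)$ is close enough to its supremum.*

*Proof.* The Hermitian dilation of a matrix $Y$ is $\left(\begin{smallmatrix}0&Y\\Y^*&0\end{smallmatrix}\right)$. Let $\mathcal E$ be that of $E_\sigma/\sqrt T$. The dilation of $X/\sqrt T$ is $\mathcal E+UJU'$, where $U$ has columns $(\lambda_k,0)$ and $(0,f_k/\sqrt T)$, and $J$ has diagonal blocks $\sqrt{\theta_k}\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$.

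Let $\operatorname{neg}$ count negative eigenvalues. Taking the two Schur complements of $\left(\begin{smallmatrix}x-\mathcal E&U\\U'&J^{-1}\end{smallmatrix}\right)$ gives

$$n_{\mathbf l}(x^2)-n_{s(E_\sigma/\sqrt T)}(x)=\operatorname{neg}\{J^{-1}-U'(x-\mathcal E)^{-1}U\}-M .$$

The resolvent is independent of $U$ and bounded w.h.p. So the matrix in braces converges in probability to the block diagonal matrix with blocks

$$\begin{pmatrix}-h_1&\theta_k^{-1/2}\\ \theta_k^{-1/2}&-h_2\end{pmatrix}.$$

Such a block is indefinite if $\theta_kh_1h_2<1$ and definite if $\theta_kh_1h_2>1$. Provided no such product equals one, w.h.p.

$$n_{\mathbf l}(x^2)-n_{s(E_\sigma/\sqrt T)}(x)=\operatorname{sgn}(h_1(x))\,\#\{k:\theta_kh_1(x)h_2(x)>1\}.\tag{6}$$

The left side is always at most $M$ in absolute value, which proves (b).

For (a), let $g(\sigma)=\sup_{0<\varsigma<\sigma}\theta_c(\varsigma)$. This function is non-decreasing and $\theta_c(\sigma)\le g(\sigma+)$. We exclude its countably many discontinuities. There is then $\varsigma<\sigma$ such that every $\theta_k<\theta_c(\sigma)$ also satisfies $\theta_k<\theta_c(\varsigma)$.

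Put $A=E_\varsigma/\sqrt T$, and obtain $\tilde A$ by adding the terms $\sqrt{\theta_k/T}\,\lambda_kf_k'$ with $\theta_k<\theta_c(\sigma)$. These terms have bounded trace norm w.h.p., which gives condition (i) of Theorem 1. Formula (6) at noise level $\varsigma$ gives condition (ii). Theorem 1 with $\epsilon=\sigma^2-\varsigma^2$ shows that the singular values with and without the weak factors are mutually contiguous.

The other $M^\circ$ factors form an independent matrix whose law is invariant under rotations on both sides. Adding it acts on singular values by a common Markov kernel. Thus the law of $\mathbf l$ is contiguous to its law in a model with $M^\circ$ factors, and (a) follows. ∎

## 4 Numerical illustration

We return to Section 3.1. Let $V$ have Haar distributed eigenvectors, as in Model 5 of Wang and Jiang (2022). Let $\Lambda'\Lambda=\operatorname{diag}(\theta_1,\dots,\theta_M)$ be fixed, and put

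$$g_H(a)=\int\frac{dH(r)}{a-r},\qquad\Theta_i=\{1/g_H(a):a\in W_i,\ g_H(a)>0\}.$$

For $a$ in a gap, the Schur complement argument shows that $n_{\boldsymbol\alpha}(a)-n_{\mathbf r}(a)$ is the number of eigenvalues of $\Lambda'(a-\sigma^2V)^{-1}\Lambda$ exceeding one. This matrix converges almost surely to $g_H(a)\Lambda'\Lambda$, and $g_H$ decreases on each gap. If no $\theta_k$ is an endpoint of any $\Theta_i$, the spikes stay away from the ends of the windows, and eventually

$$M^*=\max_i\#\{k:\theta_k\in\Theta_i\},\qquad M^\dagger=\#\{k:\theta_k>\inf\textstyle\bigcup_i\Theta_i\}.$$

The numbers below are rounded values obtained by solving $\psi=1$. No simulation is involved.

**Example 1.** Take $H=\frac12(\delta_1+\delta_2)$ and $c=0.1$, which correspond to one of Wang and Jiang's designs. The windows are $(1.287,1.5)$ and $(2.453,\infty)$, with $\Theta_1=(0.96,\infty)$ and $\Theta_2=(0.69,\infty)$. Every factor of strength at least one produces two outliers. Counting all outliers would double the number of factors.

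**Example 2.** Take $H=\frac12(\delta_1+\delta_R)$ with $c<2$. As $R\to\infty$, we have $a_1\to1+\sqrt{c/(2-c)}$ and $\inf\Theta_1\to2\sqrt{c/(2-c)}$. The top of the spectrum requires strength $1/g_H(a_2)\ge a_2-R\ge R\sqrt{c/2}$. The gain from using the inner gap is therefore unbounded.

**Example 3.** Take $H=0.9\,\delta_1+0.1\,\delta_{10}$ and $c=2$. The windows are $(2.697,5.292)$ and $(14.494,\infty)$, with $\Theta_1=(1.94,5.31)$ and $\Theta_2=(11.24,\infty)$.

| Strengths | Outliers at the top | $M^*$ | $M^\dagger$ |
|---|---|---|---|
| 3 | 0 | 1 | 1 |
| 8 | 0 | 0 | 1 |
| 20 | 1 | 1 | 1 |
| 3, 20 | 1 | 1 | 2 |
| 1, 3, 4, 8, 20 | 1 | 2 | 4 |

For estimators that are conservative over $\mathcal C$, a factor of strength 3 can be counted, while one of strength 8 cannot. Factors of strengths 3 and 20 can each be counted alone, but together they cannot be told apart from a single factor with other loadings. If $\mathbf r$ is known, the factor of strength 8 can be counted although it produces no outlier, because the upper bulk holds one eigenvalue too many.

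## 5 Conclusion

In a generalised factor model with serially independent Gaussian data, the number of factors that can safely be reported is the largest number of outliers in one gap. Exact knowledge of the noise eigenvalues raises this to the largest displacement of the eigenvalue count. For random loadings, the same displacement determines what the eigenvalues can reveal under general dependence.

The results have three limits. Critical spikes are excluded, and $\delta$ is a fixed constant whose choice affects attainment but not conservativeness. The impossibility statements need a white Gaussian component in the noise. Under serial dependence we have treated only eigenvalue-based estimators and random loadings, outside a countable set of noise levels. The optimal count for arbitrary loadings in that setting remains open.

## Appendix A Proof of Lemma 3

Constants depend only on $\gamma$ and $\epsilon$. Write $\zeta=x+i\eta$.

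**Step 1: a deterministic approximation.** Replace the diagonal entries of $Z$ by independent standard complex Gaussians. With probability $1-O(N^{-4})$ this moves each singular value by at most $N^{-2/5}$. Write the Hermitian dilation of the modified matrix as $\mathcal H=B_0+\sum_{i\ge1}z_iB_i$, with independent real standard Gaussians $z_i$.

Let $\mathfrak c_i$ be the creation operators on the full Fock space, so that $\mathfrak c_i^*\mathfrak c_j=\delta_{ij}$. Identify a matrix $B$ with $B\otimes1$, and put

$$\ell=\sum_{i\ge1}B_i\otimes\mathfrak c_i,\qquad\mathcal H_f=B_0+\ell+\ell^*,\qquad\mathcal S(B)=\ell^*B\ell=\sum_{i\ge1}B_iBB_i .$$

The matrix $G(\zeta)$, defined as the vacuum expectation of $(\zeta-\mathcal H_f)^{-1}$, solves

$$G^{-1}=\zeta-B_0-\mathcal S(G);\tag{7}$$

see Lehner (1999).

We use Bandeira et al. (2023, Theorems 2.1 and 2.8 of the arXiv version). Let $\bar\sigma^2=\|\mathcal S(I)\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $\mathcal H$. With probability at least $1-e^{-t^2}$, the spectrum of $\mathcal H$ lies within

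$$C\{(v\bar\sigma)^{1/2}\log^{3/4}(N+T)+vt\}$$

of that of $\mathcal H_f$. Moreover, $\|\mathbb E(\zeta-\mathcal H)^{-1}-G(\zeta)\|\le(v\bar\sigma)^2\eta^{-5}$.

Here $\bar\sigma\le C$ and $v\le CN^{-1/2}$. The function $T^{-1}\operatorname{tr}(\zeta-\mathcal H)^{-1}$ is $C/(N\eta^2)$-Lipschitz in the $z_i$. Take $t=\log N$, apply Gaussian concentration on a net of mesh $1/N$, and undo the modification. With probability at least $1-N^{-3}$ the following hold.

- Every $s_j$ is within $N^{-1/20}$ of the spectrum of $\mathcal H_f$, and in particular is bounded.
- The normalised resolvent trace of the original dilation is within $N^{-1/4}$ of $T^{-1}\operatorname{tr}G$, for bounded $x$ and $N^{-1/20}\le\eta\le1$.

That dilation has eigenvalues $\pm s_j$ and $p$ zeros. Writing $\rho=-\operatorname{Im}T^{-1}\operatorname{tr}G$, we obtain for such $x\ge0$ and $\eta$

$$2\kappa(x,\eta)\ge\rho(x+i\eta)/\eta-1 .\tag{8}$$

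**Step 2: a bound on $G$.** Consider the algebra of matrices whose four blocks are diagonal. Because the diagonal of $Z$ is now complex, on this algebra

$$\mathcal S(B)=\frac\tau T\operatorname{diag}\big((\operatorname{tr}B_{22})I_N,(\operatorname{tr}B_{11})I_T\big).$$

Expanding (7) at infinity and continuing analytically shows that $G$ belongs to the algebra. Put

$$\omega_1=\zeta-\tfrac\tau T\operatorname{tr}G_{22},\qquad\omega_2=\zeta-\tfrac\tau T\operatorname{tr}G_{11},\qquad w=\omega_1\omega_2,\qquad y_k=\operatorname{Im}\omega_k .$$

Then $G$ is the direct sum of the blocks $(w-a_j^2)^{-1}\left(\begin{smallmatrix}\omega_2&a_j\\a_j&\omega_1\end{smallmatrix}\right)$ and $p$ scalars $1/\omega_2$.

Let $R=\operatorname{Im}G^{-1}=\operatorname{diag}(y_1I_N,y_2I_T)$. The identity $-\operatorname{Im}G=G^*RG$ gives

$$y_2>\frac\tau T\sum_j\frac{y_1|\omega_2|^2+y_2a_j^2}{|w-a_j^2|^2},\qquad y_1>\frac\tau T\sum_j\frac{y_2|\omega_1|^2+y_1a_j^2}{|w-a_j^2|^2}.$$

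Divide by $y_2$ and $y_1$ respectively, add, and apply the arithmetic–geometric mean inequality. For either square root $u$ of $w$,

$$2>\frac\tau T\sum_j\frac{2|w|+2a_j^2}{|w-a_j^2|^2}\ge\frac\tau T\sum_j\frac1{|u-a_j|^2}.$$

If $u$ were within $\gamma$ of a point satisfying (1), the last sum would be at least $6\tau/\epsilon\ge2$. Therefore

$$|w-a_j^2|\ge\gamma^2\ \text{ for all }j,\qquad\text{and}\qquad|w|\ge\gamma^2\ \text{ if }p<\gamma T.\tag{9}$$

Thus $m=T^{-1}\sum_j(w-a_j^2)^{-1}$ is bounded. The definitions of $\omega_1$ and $\omega_2$ give

$$\zeta=\omega_2(1+\tau m),\qquad\omega_2-\omega_1=\frac{\tau p}{T\zeta}.$$

For bounded $\zeta$, $w$ is bounded. Indeed, large $|w|$ would force $|\tau m|\le1/2$, hence $|\omega_2|\le2|\zeta|$ and $|w|\le4|\zeta|^2+2\tau$. It follows that $|\omega_1|$, $|\omega_2|$ and $1/|\omega_2|$ are at most $C/|\zeta|$. By (9),

$$\|G(\zeta)\|\le C/|\zeta|.\tag{10}$$

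**Step 3: a bound on the full resolvent.** We use a Fock space factorisation in the manner of Lehner (1999). By (7),

$$\zeta-\mathcal H_f=(1-\ell^*G)\,G^{-1}(1-G\ell).$$

The map $\Psi(B)=\mathcal S(G^*BG)$ preserves positivity, and $\|(G\ell)^k\|^2=\|\Psi^k(I)\|$. Put $q=\|R\|/\eta$. The imaginary part of (7) gives $\Psi(R)=R-\eta I\preceq(1-1/q)R$. Since $\eta I\preceq R$, we get $\|\Psi^k(I)\|\le q(1-1/q)^k$.

The Neumann series now yields $\|(1-G\ell)^{-1}\|\le2q^{3/2}$. The same argument applies to $G^*\ell$, because $GRG^*=G^*RG$. Hence

$$\|(\zeta-\mathcal H_f)^{-1}\|\le4q^3\|G\|,\qquad q\le1+\tau\rho(\zeta)/\eta.\tag{11}$$

**Step 4: conclusion.** Suppose first that $x=s_j\ge\sqrt\eta$. By Step 1 the resolvent norm in (11) is at least $1/(2\eta)$. With (10), this gives $q\ge C^{-1}\eta^{-1/6}$. Then (8) proves (2) for small $\eta_0$.

Now let $0\le x\le\sqrt\eta$. If $p\ge\gamma T$, the last term of $\kappa$ is at least $\gamma/(2\eta)$. Otherwise use $\kappa(x,\eta)\ge\kappa(0,\sqrt\eta)/2$. At $\zeta=i\sqrt\eta$ both $\omega_k$ are purely imaginary, by the symmetry of the dilation. So (9) gives $y_1y_2\ge\gamma^2$, and therefore $\sqrt\eta+\tau\rho(i\sqrt\eta)\ge\gamma$. By (8), $\kappa(0,\sqrt\eta)\ge C^{-1}\eta^{-1/2}$ for small $\eta$, which proves (2). ∎

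## Appendix B Proof of Lemma 2

(a) The count $n_{\boldsymbol\alpha}$ is constant on each window, so Proposition 1 gives the first two conditions of regularity.

Let $\underline m$ be the Stieltjes transform of the limiting spectrum of $X'X/T$, and put $w(z)=-1/\underline m(z)$. The Marčenko–Pastur equation reads $\phi(w)=z$. At $z=x+i\eta$ its imaginary part is

$$\eta=(1-\psi(w))\operatorname{Im}w .$$

Suppose that $x>0$ and $\int(x-y)^{-2}dF(y)<\infty$. Then $\underline m(x+i\eta)$ has a real limit as $\eta\downarrow0$, and its imaginary part is $O(\eta)$. Since $\phi(w)=w+O(1)$ at infinity, $w$ stays bounded. So $w$ tends to a real number $a$, with $\operatorname{Im}w=O(\eta)$. Fatou's lemma gives $\psi(a)<1$, and hence $x=\phi(a)\notin\operatorname{supp}F$.

Taking square roots proves the third condition at positive points. For the origin, $F$ lies stochastically between two rescaled Marčenko–Pastur laws of non-zero eigenvalues. So $0\notin\operatorname{supp}F$ if $c\ne1$, and $\int y^{-1}dF(y)=\infty$ if $c=1$.

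(b) After transposing and rescaling, assume $N\le T$. The matrix $Y=A+\sqrt{\epsilon/T}Z$ has bounded norm w.h.p., and its singular values have a non-random limit law $\tilde\mu$ (Dozier and Silverstein, 2007). As in Step 1 of the proof of Theorem 1, Lemma 3 applies w.h.p. conditionally on $A$.

If $c=1$, the last term of $\kappa$ tends to zero for fixed $\eta$. If $c<1$, it is bounded at $x=s_j(Y)$, because $s_N(Y)$ is bounded below w.h.p. To see this, note that $\Pr(\|Y'v\|\le2\delta)\le(C\delta)^T$ for each unit vector $v$. A union bound over a net of $(C/\delta)^N$ points then suffices for small $\delta$.

Thus, for each fixed small $\eta$, w.h.p.

$$\int\frac{d\tilde\mu(y)}{(x-y)^2+\eta^2}\ge b\eta^{-1/6}-C$$

at every singular value $x$ of $Y$, and at $x=0$ if $c=1$. Taking $\eta$ small excludes singular values at any fixed distance from $\operatorname{supp}\tilde\mu$. Every point of that support is a limit of singular values, so the inequality holds there too. Letting $\eta\downarrow0$ gives the third condition. ∎
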